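# Secret Keys in Games with Opacity Condition: A Decidable Gap Below the One-Time Pad

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game with opacity condition, a perfectly informed defender must prevent an intruder from ever being certain that the current position is secret. The defender makes all the hidden choices, so an intruder who knows his strategy knows everything. We let the strategy be public but depend on a secret key, and we ask how many key bits keep the game opaque for $n$ rounds. We prove that in every finite game this number is eventually infinite, or $\Theta(n)$ as for a one-time pad, or $O(n^{1-\eta})$ for some $\eta>0$ depending on the game. Deciding which case holds is EXPTIME-complete. Blindfold games already show the limits of this classification: no single $\eta$ works for all games, and it is undecidable whether $O(\log n)$ bits suffice. The main tool is an effective gap between linear and sublinear growth in two-player games with copy-and-increment registers. As a consequence, it is decidable whether a population of $m$ nondeterministic finite-state agents can be synchronized in time $O(\log m)$, whereas the same question for polylogarithmic time is undecidable.

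## 1 Introduction

Games with opacity condition were introduced by Maubert and Pinchinat [13] and studied further by Maubert, Pinchinat and Bozzelli [14]. Two players move in a finite arena. Intruder chooses actions and observes positions partially. Defender sees everything and resolves the nondeterminism. He wins if the set of positions that Intruder considers possible never consists of secrets only. The main result of [14] is that the *opacity-guarantee problem*, which asks whether Defender can win, is EXPTIME-complete.

In this model, all of Intruder's uncertainty is uncertainty about Defender's strategy. If she learns the strategy, she can replay it on her own actions and compute the current position. Security is normally required to survive the publication of the design, with only a key kept secret. This raises Shannon's question [17]: how long must the key be? A key that dictates every move has length linear in the duration of the play, like a one-time pad. A designer needs to know whether anything substantially shorter will do.

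We write $\kappa_A(n)$ for the number of key bits needed to keep a game $A$ opaque for $n$ rounds. As in [14], opacity means absence of certainty, and no probabilities are involved. Our main result is that $\kappa_A(n)$ is eventually infinite, or $\Theta(n)$, or $O(n^{1-\eta})$ for some $\eta>0$ depending on $A$. Growth rates such as $n/\log n$ are thus impossible. Moreover the three cases can be told apart in exponential time, and the *short-key problem*, which asks whether $\kappa_A(n)=o(n)$, is EXPTIME-complete.

The proof has two parts. The first shows that a sublinear key exists exactly when Defender can explain every possible position by a run that rarely departs from a default behaviour. The second solves the resulting quantitative game, in which registers are copied and incremented. We prove that either one player forces linear growth or the other enforces polynomially sublinear growth, and we decide which. To our knowledge, earlier results on such registers concern one player [3] or boundedness [4].

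We then use blindfold games, in which Intruder observes nothing, to show the limits of the classification. Sublinear key lengths can have exponents arbitrarily close to $1$. It is undecidable whether $\kappa_A(n)=O(\log n)$, and also whether one bit per round is asymptotically enough.

The closest earlier work is that of Bertrand, Dewaskar, Genest, Gimbert and Godbole on population control [2]. In our terms, they decide whether $\kappa_A$ is bounded for blindfold games with one secret position. They also show that $m$ agents can be synchronized in polynomial time whenever this is possible for every $m$. Our results show that logarithmic synchronization time is decidable and that polylogarithmic time is not.

Section 2 defines the games and their key length. Section 3 proves the classification and its complexity, first the upper bound and then the lower bound. Section 4 treats blindfold games. Section 5 discusses related work and derives two consequences. Section 6 comments on complexity, and Section 7 concludes.

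## 2 Games with opacity condition and secret keys

Following [14], a *game with opacity condition* over finite sets $\Sigma$ of actions and $\Gamma$ of observations is a tuple $A=(V,\Delta,\mathrm{obs},\mathrm{act},v_0,S)$. Here $V$ is a finite set of positions, $\Delta:V\times\Sigma\to 2^V\setminus\{\emptyset\}$ gives the transitions, $\mathrm{obs}:V\to\Gamma$ the observations, and $\mathrm{act}:\Gamma\to2^\Sigma\setminus\{\emptyset\}$ the available actions. The initial position is $v_0$, and $S\subseteq V$ is the set of secrets. We put $N=|V|$ and identify an observation with the set of positions that have it.

In round $t$, Intruder picks $a_t\in\mathrm{act}(\mathrm{obs}(v_{t-1}))$ and Defender picks $v_t\in\Delta(v_{t-1},a_t)$. Intruder sees a prefix $\rho=v_0a_1v_1\dots a_tv_t$ as $\mathrm{obs}(\rho)=v_0a_1\mathrm{obs}(v_1)\dots a_t\mathrm{obs}(v_t)$. A strategy $\beta$ of Defender maps a prefix and an available action to a legal next position. A prefix is *induced* by $\beta$ if all of Defender's moves in it follow $\beta$.

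**Definition 1.** A *keyed strategy* is a nonempty family $\vec\beta=(\beta_i)_i$ of strategies of Defender, whose indices are called *keys*. A prefix is induced by $\vec\beta$ if it is induced by some $\beta_i$. The information set $I_{\vec\beta}(\rho)$ of such a prefix consists of the last positions of all prefixes $\rho'$ induced by $\vec\beta$ with $\mathrm{obs}(\rho')=\mathrm{obs}(\rho)$.

Thus Intruder knows the family but not the key in use.

**Definition 2.** A keyed strategy is *$n$-opaque* if $I_{\vec\beta}(\rho)\not\subseteq S$ for every induced prefix $\rho$ of at most $n$ rounds. We let $K_A(n)$ be the least number of keys of an $n$-opaque keyed strategy, or $\infty$ if there is none. The *key length* is $\kappa_A(n)=\log_2K_A(n)$.

The set $I_{\vec\beta}(\rho)$ is contained in the information set of [14], which takes all prefixes of the arena into account. Our requirement is therefore stronger than theirs.

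**Example 1.** The *pad game* has positions $v_0,0,1$ and a secret sink, all with the same observation. The actions are $0$ and $1$. From $v_0$, Defender moves to $0$ or $1$. From $i\in\{0,1\}$, action $i$ leads to the sink, and the other action lets Defender choose $0$ or $1$ again. In the sense of [14], every strategy of Defender wins. With keys, Intruder can send at least half of the surviving keys to the sink in each round after the first, and Defender can do no better than split them evenly. Hence $\kappa_A(n)=n-1$ for $n\ge1$.

It is convenient to view keys as tokens. The *token game* is the following game of perfect information. All tokens start on $v_0$. In each round, Intruder picks an available action $a$, and Defender moves each token from its position $v$ to a position of $\Delta(v,a)$. Intruder then picks an observation carried by at least one token, and the tokens with other observations are removed. Defender *survives* as long as the set of occupied positions is not contained in $S$.

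**Lemma 1.** *$K_A(n)\le K$ if and only if Defender can survive $n$ rounds with $K$ tokens.*

*Proof.* Given a keyed strategy with $K$ keys (repeat keys if necessary), let token $i$ follow $\beta_i$. After a sequence of actions and observations, the remaining tokens are the keys compatible with that sequence. So the occupied set is the information set. Conversely, a strategy in the token game determines the move of each remaining token from the past actions and observations and the current action. Let $\beta_i$ make the moves of token $i$, and the same correspondence holds. ∎

## 3 The short-key problem

**Definition 3.** Given a game with opacity condition $A$, the *short-key problem* is to decide whether $\kappa_A(n)=o(n)$.

This section proves the following two theorems.

**Theorem 2.** *Every game with opacity condition $A$ satisfies exactly one of the following:*

1. *$\kappa_A(n)=\infty$ for all $n\ge2^N$;*
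2. *$\kappa_A(n)=\Theta(n)$;*
3. *$\kappa_A(n)=O(n^{1-\eta})$ for some $\eta>0$ depending on $A$.*

**Theorem 3.** *The case that holds in Theorem 2 can be determined in exponential time. The short-key problem is EXPTIME-complete.*

### 3.1 From keys to switches

We begin with a power-set construction that uses transfer graphs as in [2]. A *support* is a nonempty subset of an observation. For a support $I$ and an available action $a$, a *transfer* is a relation $G\subseteq\{(v,w):v\in I,\ w\in\Delta(v,a)\}$ with domain $I$. Its *outcomes* are the nonempty sets $\mathrm{Im}(G)\cap\gamma$ with $\gamma\in\Gamma$.

Consider the safety game on supports in which Intruder picks an action, Defender a transfer, and Intruder an outcome. Defender must avoid the subsets of $S$. Call a support *safe* if he wins from it, and a transfer *safe* if all its outcomes are safe. The safe supports are computable in exponential time. From an unsafe support, Intruder wins within $2^N$ rounds.

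Every move of the tokens defines a transfer, namely the set of transitions used. Hence case 1 of Theorem 2 holds if $\{v_0\}$ is unsafe. In Sections 3.1 and 3.3 we now assume that $\{v_0\}$ is safe.

The *switch game* starts from $I_0=\{v_0\}$. In round $t$:

- Intruder picks an available action.
- Defender picks a safe transfer $G_t$ and, for each $v\in I_{t-1}$, one *default* edge $(v,g_t(v))\in G_t$.
- Intruder picks an outcome $I_t$ of $G_t$.

The other edges of $G_t$ are *switches*. For $v\in I_t$, let $d_t(v)$ be the least number of switches on a path from $v_0$ to $v$ that passes through $I_0,\dots,I_t$ along $G_1,\dots,G_t$. Let $\sigma(n)$ be the least bound that Defender can enforce on $d_t(v)$ for all $t\le n$ and $v\in I_t$.

**Proposition 4.**

*(a) $K_A(n)\le\min\{(N+1)^n,\ (1+nN)^{\sigma(n)}\}$.*

*(b) For every $\varepsilon>0$ there is $C$ such that $\sigma(n)\le\varepsilon n+C\,(1+\ln K_A(n+2^N))$ for all $n$.*

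Part (b) is delicate because groups of tokens can split and merge in every round without any loss. We must find a path that avoids nearly all these splits. This is the purpose of the next lemma.

A *chain* of length $n$ and width $h$ has layers $L_0,\dots,L_n$ of at most $h$ vertices each. Edges go from one layer to the next and have positive weights, and the total weight leaving a vertex is at most $1$. The weight of a path is the product of its edge weights, and $P(u,v)$ is the total weight of the paths from $u$ to $v$.

For $0<\theta\le1$, the chain is *$\theta$-marked* if every vertex outside $L_n$ satisfies one of two conditions. Either it has one marked outgoing edge, of weight at least $\theta$, or it has none and its outgoing weight is at most $1-\theta$. This property is preserved when vertices are deleted.

**Lemma 5.** *For all $h$, $\theta$ and $\varepsilon>0$ there is $C$ with the following property. In every $\theta$-marked chain of length $n$ and width $h$, if $u\in L_0$, $v\in L_n$ and $P(u,v)>0$, then some path from $u$ to $v$ has at most*
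$$\varepsilon n+C\Bigl(1+\ln\frac1{P(u,v)}\Bigr)$$
*unmarked edges.*

*Proof.* We use induction on $h$, the case $h=0$ being vacuous. Let $C'$ be the constant for $(h-1,\theta,\varepsilon/3)$. Put $\Lambda=\ln(1/P(u,v))$, and let $b$ be an integer to be fixed at the end. Delete the vertices that lie on no path from $u$ to $v$. The masses $m_t=\sum_{x\in L_t}P(u,x)$ then satisfy $1=m_0\ge\dots\ge m_n=e^{-\Lambda}$.

*The spine.* Start with $t=0$. Choose $x\in L_t$ with $P(u,x)\ge m_t/h$, and follow marked edges from $x$ as long as possible, up to some $y\in L_{t'}$. If $t'<n$, start again in layer $t'+1$. This cuts the layers into $r$ intervals, of $\ell_1,\dots,\ell_r$ layers. It also selects one vertex in each layer, and we call the selected vertices the *spine*.

Suppose that $t'<n$ and that the interval has at most $b$ layers. Then $P(u,y)\ge\theta^{b-1}m_{t'}/h$, and the weight leaving $y$ is at most $1-\theta$. So $m_{t'+1}\le(1-\theta^b/h)\,m_{t'}$. This happens at most $h\theta^{-b}\Lambda$ times, whence
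$$r\le1+\frac{n+1}{b}+h\theta^{-b}\Lambda.\tag{1}$$

*Patterns.* Take a path from $u$ to $v$. In each interval where it meets the spine, the layers from the first meeting to the last form a *stretch*. The layers outside the stretches form at most $r+1$ maximal runs, called *gaps*, in which the path avoids the spine. The *pattern* of the path records its stretches and its first and last vertex in each gap. The number of patterns is at most
$$R=h^{2r+2}\prod_i(\ell_i+1)^2 .$$

Fix a pattern whose paths have total weight at least $e^{-\Lambda}/R$. Let $P_j$ be the total weight of the spine-avoiding paths between the two recorded vertices of gap $j$. The total weight between any two fixed vertices is at most $1$, so the weight of the pattern is at most $\prod_jP_j$. Hence
$$\sum_j\ln(1/P_j)\le\Lambda+\ln R.$$

*The path.* Without the spine, each gap is a $\theta$-marked chain of width $h-1$. Cross it by the path that the induction hypothesis provides. Cross each stretch along the spine, using marked edges only. The at most $2r$ edges joining these pieces exist, because the pattern is realized by some path. The number of unmarked edges is at most
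$$\varepsilon n/3+C'(r+1+\Lambda+\ln R)+2r.$$

Choose $c_0$ such that $2C'\ln(\ell+1)\le\varepsilon\ell/3+c_0$ for all $\ell\ge1$. Since $\sum_i\ell_i=n+1$, the bound is at most
$$2\varepsilon(n+1)/3+C'\Lambda+c_1r,\qquad\text{where }c_1=2C'+4C'\ln h+c_0+2.$$
The constant $c_1$ does not depend on $b$. Taking $b\ge3c_1/\varepsilon$ and applying (1) finishes the proof. ∎

*Proof of Proposition 4.* (a) An *instruction* is a pair $(t,w)$ with $1\le t\le n$ and $w\in V$. Take as keys the sets of at most $\sigma(n)$ instructions that contain at most one instruction per round. Their number satisfies both bounds.

Defender follows an optimal strategy of the switch game. In round $t$, a token on $v$ moves to $w$ if its key contains $(t,w)$ and $(v,w)\in G_t$. Otherwise it moves to $g_t(v)$. Every observation available to Intruder in the token game determines an outcome $I_t$, and all remaining tokens lie in $I_t$. Conversely, each $v\in I_t$ is occupied by the key that lists the switches of a cheapest path to $v$. So the occupied set is $I_t$, which is safe and hence not contained in $S$.

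(b) Take a strategy that survives $n+2^N$ rounds with $K=K_A(n+2^N)$ tokens. In the first $n$ rounds it uses only safe transfers. Defender plays these transfers in the switch game, and lets $g_t(v)$ be a position that receives the most tokens from $v$.

Along a play, take $I_0,\dots,I_t$ as layers. Weight an edge $(v,w)$ by the fraction of the tokens on $v$ that move to $w$, and mark the default edges. This chain has width $N$ and is $1/N$-marked. The number of tokens on $v\in I_t$ is $K\cdot P(v_0,v)$, so $P(v_0,v)\ge1/K$. Lemma 5 gives $d_t(v)\le\varepsilon t+C(1+\ln K)$. ∎

### 3.2 Bucket games

It remains to determine the growth of $\sigma$. We do this in a more general model, which is suited to induction.

**Definition 4.** A *bucket game* with $k$ buckets is a finite graph without dead ends, whose set $Q$ of states is divided between two players, Max (she) and Min (he). The owner of the current state chooses the next edge. There are $k+1$ *containers* of coins: the *bank* $0$ and the *buckets* $1,\dots,k$. Each edge carries a partial map $f$ from containers to containers, with $f(0)=0$, and a vector $c\in\mathbb N^{\{0,\dots,k\}}$.

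When the edge is taken, the coins of every container $i$ move simultaneously to $f(i)$, or are discarded if $f(i)$ is undefined. Then $c(i)$ new coins are added to each container $i$. Plays start with empty containers, and the *load* is the total number of coins.

A state is *linear* if there is $C$ such that, for every $M\ge1$, Max can force from it a load of at least $M$ within $CM$ moves. A state is *sublinear* if, for some $C$ and $\eta>0$, Min has a strategy from it under which the load after $t$ moves is always at most $Ct^{1-\eta}$. No state is both.

**Theorem 6.** *Every state of a bucket game is linear or sublinear. For a game $\mathcal G$ with $k$ buckets, the partition is computable in time $(|\mathcal G|\,2^{k^2})^{O(k+1)}$.*

We prove this by induction on $k$. Let $B\ge1$ bound the number of coins added by one move. We will often use the fact that the coins added after a given moment evolve exactly as in a play started with empty containers.

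The idea is as follows. Max tries to hold a stock of coins proportional to the elapsed time. Before that stock disappears, she must either bank it or build a stock twice as large. As long as the stock exists, its buckets behave like the bank, so this task is a game with fewer buckets.

Fix a set $W$ of states already known to be linear. A *stock* is either $\{0\}$ or a nonempty set of buckets. A *pair* $(q,X)$ consists of a state and a stock. Let $U$ be a set of pairs. For a set $Z$ of containers, we say that $(q,Z)$ is *$U$-good* if
$$q\in W,\qquad\text{or}\qquad(q,Y)\in U\text{ for some stock }Y\subseteq Z.$$
This property is preserved when $Z$ grows. We write $\mathrm{Big}_s$ for the set of containers that currently hold at least $s$ coins.

The *challenge* of a pair $(q,X)$, relative to $U$, is played from $q$ with empty containers.

- If $X=\{0\}$, its parameter is $1$. Max wins on reaching a state $q'$ such that $(q',\mathrm{Big}_1)$ is $U$-good.
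- If $X\neq\{0\}$, it has a parameter $s\ge1$. Let $X'$ be the image of $X$ under the maps of the edges taken so far. Max wins on reaching a state $q'$ such that $(q',\mathrm{Big}_s\cup(X'\cap\{0\}))$ is $U$-good. If she has not won and $X'$ is empty or contains $0$, the challenge *stops* and Min wins.

**Lemma 7.** *Assume that $k=0$ or that Theorem 6 holds for $k-1$ buckets. For every pair $(q,X)$ and every $U$, one of the following holds.*

*(a) For some $C$ and every parameter $s$, Max wins the challenge within $Cs$ moves.*

*(b) If $X=\{0\}$, Min can prevent her from winning forever. If $X\ne\{0\}$, there is $\eta>0$ such that, for all large $s$, he can prevent her from winning for $s^{1+\eta}$ moves.*

*The case is determined by solving one reachability game or one bucket game with $k-1$ buckets, of size $|\mathcal G|\,2^{O(k+1)}$.*

*Proof.* For $X=\{0\}$, the challenge is a finite reachability game on states and sets of nonempty containers. For $q\in W$, (a) is trivial. So let $X\ne\{0\}$ and $q\notin W$.

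*The smaller game.* We build a bucket game $\mathcal H$ in which Min announces a set $Z$ of containers that he concedes to be big. Its main states are triples $(p,X',Z)$ with $X'$ a nonempty set of buckets, and it starts in $(q,X,\emptyset)$. It also has a *rich* sink, which adds a coin to the bank at every move, and a *poor* sink, which adds nothing.

From $(p,X',Z)$, the owner of $p$ selects an edge of $\mathcal G$, with target $p'$ and label $(f,c)$. This selection affects no coin. Then Min chooses a set $Z'\supseteq f(Z)$. Put $X''=f(X')$.

- If $(p',Z'\cup(X''\cap\{0\}))$ is $U$-good, the play enters the rich sink.
- Otherwise, if $X''$ is empty or contains $0$, it enters the poor sink.
- Otherwise it moves to $(p',X'',Z')$.

Entering a sink adds no coin. The buckets of $\mathcal H$ in state $(p,X',Z)$ are the at most $k-1$ buckets outside $X'$, suitably numbered. In the third case, their coins and the new coins go where $(f,c)$ sends them, with two exceptions. Coins sent to $Z'$ are discarded, and coins sent to $(X''\cup\{0\})\setminus Z'$ go to the bank of $\mathcal H$.

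*Comparing loads.* Consider a play of $\mathcal G$ and its simulation in $\mathcal H$. Let $X_t,Z_t$ be the two sets after $t$ simulated moves, and let $\lambda_t$ be the number of coins of $\mathcal G$ outside $Z_t$. We claim that, until a sink is entered,
$$\lambda_t\ \le\ \text{load of }\mathcal H\ \le\ (k+2)\max_{t'\le t}\lambda_{t'}.\tag{2}$$

Put $E_t=(X_t\cup\{0\})\setminus Z_t$. Since $Z_{t+1}\supseteq f(Z_t)$, the buckets of $\mathcal H$ hold exactly the coins of $\mathcal G$ outside $X_t\cup\{0\}\cup Z_t$. The bank of $\mathcal H$ holds the coins in $E_t$, together with those that have left $E$ at an earlier move.

Every element of $E_{t+1}$ is the image of an element of $E_t$. So coins leave $E$ only when $|E_t|$ decreases, and $|E_t|$ never increases. This happens at most $k+1$ times, and each time at most $\lambda_t$ coins leave. This proves (2).

*If the initial state of $\mathcal H$ is linear,* Max plays the challenge by simulating $\mathcal H$ with the announcements $Z_t=\mathrm{Big}_s$. These are legal, because the image of a big container is big. Then $\lambda_t<(k+1)s$. By (2), the load of $\mathcal H$ can reach $(k+2)(k+1)s$ only in the rich sink. She therefore forces the rich sink within $O(s)$ moves, which wins the challenge. So (a) holds.

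*If it is sublinear,* with exponent $1-\eta$, then Min's strategy never enters the rich sink. He follows it in the challenge. By (2) we have $\lambda_t=O(t^{1-\eta})$. This also holds at the move that enters the poor sink, because $\lambda_{t+1}\le\lambda_t+B$. For large $s$ and $t\le s^{1+\eta}$ we get $\lambda_t<s$, so $\mathrm{Big}_s\subseteq Z_t$. A win for Max at such a time would thus have led to the rich sink. So (b) holds. ∎

In case (a) we say that $U$ *supports* $(q,X)$. Let $U_0$ be the set of all pairs, and let $U_{j+1}$ be the set of pairs of $U_j$ that $U_j$ supports. The sequence stabilizes at a set $U_*=U_J$ that supports all its elements. A pair in $U_j\setminus U_{j+1}$ has *rank* $j$.

**Lemma 8.** *If $(q,\{0\})\in U_*$, then $q$ is linear.*

*Proof.* Assume $q\notin W$, and let $C$ be a common constant in (a) for the pairs of $U_*$. Max plays successive challenges relative to $U_*$, starting with that of $(q,\{0\})$. In each she counts only the coins added since it began.

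If a challenge ends in $W$, she switches to a strategy that witnesses linearity. Otherwise it ends with a pair $(q',Y)\in U_*$ that witnesses goodness, and she plays the challenge of that pair next. A new *lap* begins whenever the stock is $\{0\}$. Within a lap she uses the parameters $1,2,4,\dots$

Suppose that a challenge with parameter $s$ ends outside $W$. The current lap has lasted at most $C(1+2+\dots+s)<2Cs$ moves.

- If $Y\ne\{0\}$, each bucket of $Y$ holds at least $s$ coins added in this challenge.
- If $Y=\{0\}$, the bank has received either $s$ coins added in this challenge or the contents of a bucket of the previous stock. That bucket held at least $s/2$ coins of this lap.

In both cases at least $s/2$ coins of the lap are present, and they are in the bank if the lap ends. Summing over the laps, the load is at least $t/(4C)$ whenever a challenge ends outside $W$ at time $t$.

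Each challenge takes at least one move. As long as the load is below $M$, the next parameter is below $2M$, so the next challenge takes at most $2CM$ moves. Hence within $6CM$ moves the load reaches $M$ or the play reaches $W$. From $W$, a further $O(M)$ moves suffice. ∎

**Lemma 9.** *If $(q,\{0\})\notin U_*$ for every $q\notin W$, then every state outside $W$ is sublinear.*

*Proof.* A pair of rank $j$ satisfies (b) relative to $U_j$. Let $\eta\in(0,1]$ work for all these pairs, and put $\delta=\eta/4$. Then
$$(1-\delta)(1+\eta)\ge1+\eta/2\qquad\text{and}\qquad(1-\delta)(1+\eta/2)\ge1.\tag{3}$$

We first show that there are constants $D,e,\tau_0$ with the following property. From any state outside $W$ and for any integer $\tau\ge\tau_0$, Min can play a *lap* that ends outside $W$ after $T$ moves, where $\tau\le T\le\tau^e$, and that leaves at most $DT^{1-\delta}$ of its own coins.

The lap is divided into stages. A stage starts with a pair $(q,X)\notin U_*$, where $q\notin W$ is the current state. In the first stage $X=\{0\}$. Let $t$ be the number of moves made so far in the lap. We maintain this invariant:

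> If $X\ne\{0\}$, then $t\ge\tau$ and only $O(t^{1-\delta})$ coins of the lap lie outside $X$.

The implied constant depends only on the game and the number of the stage.

Let $j$ be the rank of $(q,X)$. Min plays his strategy (b) relative to $U_j$, counting only the coins of this stage. Let $q'$ and $t'$ be the state and the lap time at the end of the stage.

*If $X=\{0\}$,* he plays for $\max(\tau,t^2)$ moves, and we put $Z=\mathrm{Big}_1$. The coins of the lap outside $Z$ predate the stage. Their number is at most $Bt\le B\sqrt{t'}$.

*If $X\ne\{0\}$,* he takes $s=\lceil t^{1-\delta}\rceil$ and plays until the challenge stops or $\lfloor t^{1+\eta/2}\rfloor$ moves have been made. By (3) this is at most $s^{1+\eta}$ moves, and $s$ is large if $\tau_0$ is. We put $Z=\mathrm{Big}_s\cup(X'\cap\{0\})$. Suppose that $0\notin Z$. Fewer than $(k+1)s$ coins of this stage lie outside $Z$. For the older coins of the lap there are two cases.

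- If the challenge stopped, then $X'=\emptyset$. The coins that were in $X$ are gone, and by the invariant $O(t^{1-\delta})$ older coins remain.
- Otherwise $t'\ge t^{1+\eta/2}$. There are at most $Bt$ older coins, and $Bt\le B(t')^{1-\delta}$ by (3).

After a stage of either kind, $(q',Z)$ is not $U_j$-good, and in particular $q'\notin W$. Moreover, if $0\notin Z$, then only $O((t')^{1-\delta})$ coins of the lap lie outside $Z$.

If $Z=\emptyset$, the lap ends. If $0\in Z$, the next stage starts with $(q',\{0\})$. Otherwise it starts with $(q',Z)$. The invariant is preserved. The new pair is outside $U_j$, so its rank is smaller than $j$. There are therefore at most $J$ stages. Finally $t'\le\max(\tau,t)^3$ for $\tau\ge2$, so we may take $e=3^J$.

Now Min plays laps forever. For a lap that starts at time $t$ of the whole play, he takes $\tau=\max(\tau_0,\lceil t^{1/(2e)}\rceil)$. Consider time $n$. Every lap started so far has length $O(\sqrt n)$. So the current lap and the laps started before time $\sqrt n$ together contribute $O(\sqrt n)$ coins. Every other lap has $\tau\ge n^{1/(4e)}$ and leaves at most $DT\,n^{-\delta/(4e)}$ coins. The load is thus $O(\sqrt n+n^{1-\delta/(4e)})$. ∎

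*Proof of Theorem 6.* Start with $W=\emptyset$. Compute $U_*$ by Lemma 7, add to $W$ every $q$ with $(q,\{0\})\in U_*$, and repeat until $W$ is stable. By Lemma 8 the states of $W$ are linear throughout. By Lemma 9 the remaining states are sublinear.

There are $|Q|2^k$ pairs, so the number of uses of Lemma 7 is polynomial in $|Q|2^k$. The recursion has depth $k$, and all the games in it have size $|\mathcal G|\,2^{O(k^2+1)}$. This gives the time bound. ∎

### 3.3 Upper bound

A *register game* is played by Max and Min on a finite graph without dead ends. It has $N$ registers, initially zero. Each edge performs a simultaneous update
$$r(i):=r(\pi(i))+c(i),$$
where $\pi$ maps registers to registers and $c(i)\in\{0,1\}$. A register may thus be copied into several others.

**Corollary 10.** *From every state of a register game $\mathcal R$, either Max can force some register to reach $M$ within $O(M)$ moves, or Min has a strategy that keeps all registers $O(t^{1-\eta})$ at every time $t$, for some $\eta>0$. The case is decidable in time $|\mathcal R|^{O(N)}2^{O(N^3)}$.*

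*Proof.* We represent each increment by one coin, filed under the set of registers that currently inherit it. Extend the state with a laminar family of nonempty sets of registers that contains all singletons. Laminar means that any two members are nested or disjoint. Such a family has fewer than $2N$ members, and there are $2^{O(N^2)}$ such families. Each member is a bucket.

On an update $(\pi,c)$, bucket $F$ is poured into $\pi^{-1}(F)$, or discarded if this set is empty. Bucket $\{i\}$ then receives $c(i)$ coins. The new family consists of the nonempty preimages and the singletons, and it is again laminar.

By induction, $r(i)$ is the number of coins in the buckets that contain $i$. The load therefore lies between $\max_ir(i)$ and $N\max_ir(i)$. Apply Theorem 6. ∎

*Proof of Theorem 2 and of the upper bound in Theorem 3.* We turn the switch game into a register game, with Intruder as Max and one register per position. At the end of round $t$, Min also chooses for each $w\in I_t$ a parent $\pi(w)$ with $(\pi(w),w)\in G_t$. The increment $c(w)$ is $1$ if this edge is a switch and $0$ otherwise. The other registers are unchanged. Then $r(w)\ge d_t(w)$ for $w\in I_t$, with equality if Min always chooses the best parents. This game has size $|\Sigma|\,2^{O(N^2)}$, so Corollary 10 applies in exponential time.

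In the second case of the corollary, $\sigma(n)=O(n^{1-\eta})$. Proposition 4(a) gives $\kappa_A(n)=O(n^{1-\eta}\log n)=O(n^{1-\eta/2})$.

In the first case, $\sigma(n)\ge cn$ for some $c>0$ and all large $n$. Proposition 4(b) with $\varepsilon=c/2$ gives $\kappa_A(n)=\Omega(n)$, and Proposition 4(a) gives $\kappa_A(n)=O(n)$. ∎

### 3.4 Matching lower bound

We reduce from the game $G_6$ of Stockmeyer and Chandra [19]. An instance consists of a formula in conjunctive normal form, a division of its variables between Players I and II, an initial assignment, and a starting player. The players alternately change the value of at most one of their own variables. Player I wins if the formula ever becomes true. Deciding whether Player I has a winning strategy is EXPTIME-complete [19].

As in [14], we spread a configuration over an information set. In the first round, Defender visibly enters either the pad game or a simulation of $G_6$. A position of the simulation has a hidden part and a public part. The hidden part is a variable $z$, chosen by Defender on entry, together with its current value. The public part is the observation.

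The moves of Player I are actions of Intruder. The moves of Player II are choices of Defender, displayed in the observation. The value of $z$ is updated accordingly.

Before any move, Intruder may instead call for a check. Defender then displays a clause, and Intruder names one of its literals. If that literal is on $z$ and is false, the play enters a non-secret sink. Otherwise it enters a secret sink with the same observation. The simulation has no other secret, and the whole game has polynomial size.

Suppose that Player I has no winning strategy. Defender enters the simulation with one token per variable. All tokens make the same visible choices, which keep the formula false. At a check he displays a false clause, and the token of the named variable enters the non-secret sink. So $K_A$ is bounded.

Suppose that Player I has a winning strategy. If some token enters the simulation, Intruder selects that observation and makes the formula true within a bounded number of rounds. She then calls for a check and names a true literal of the displayed clause. All remaining tokens enter the secret sink. Hence for large $n$ all tokens must enter the pad game, and $\kappa_A(n)=n-O(1)$.

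Since EXPTIME is closed under complement, this completes the proof of Theorem 3. ∎

## 4 Blindfold games with secret keys

A game is *blindfold* if it has a single observation. No token is then ever removed. A keyed strategy is $n$-opaque exactly when every sequence of at most $n$ actions leads some key to a non-secret position. We prove two theorems about such games.

**Theorem 11.** *For every $r\ge2$ there is a blindfold game whose key length is $\Omega(n^{1-1/r})$ and $O(n^{1-1/r}\log n)$.*

**Theorem 12.**

*(a) No algorithm distinguishes the blindfold games with $K_A(n)=O(n)$ from those with $\kappa_A(n)=\Omega(n^\alpha)$ for all $\alpha<1/2$, even among games in case 3 of Theorem 2. In particular, it is undecidable whether $\kappa_A(n)=O(\log n)$.*

*(b) It is undecidable whether $\limsup_n\kappa_A(n)/n\le1$, even for blindfold games in case 2 of Theorem 2.*

*Proof of Theorem 11.* We use nested blocks, in the spirit of Simon's automata with nondeterministic complexity $\Theta(n^{1/r})$ [18]. A $0$-block is the letter $a$. For $1\le j\le r$, a $j$-block is a word $w=w_1\cdots w_m\#_j$, where $m\ge1$ and the $w_i$ are $(j-1)$-blocks.

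A nondeterministic finite automaton with payments reads an $r$-block as follows. On a $0$-block it pays $1$. On a $j$-block with $j\geq 1$ it chooses between two modes. In the first it treats every sub-block recursively. In the second it selects one sub-block, pays $1$ for each of its letters, and pays nothing else. The least total payment satisfies $\varphi(a)=1$ and
$$\varphi(w)=\min\Bigl\{\sum_i\varphi(w_i),\ \min_i|w_i|\Bigr\}.$$

We have $\varphi(w)\le|w|^{1-1/j}$ for every $j$-block with $j\ge1$. This is clear for $j=1$. For $j\ge2$, either some $|w_i|$ is at most $|w|^{1-1/j}$, or by induction
$$\sum_i\varphi(w_i)\le\sum_i|w_i|\cdot|w_i|^{-1/(j-1)}\le|w|^{1-1/j}.$$
On the other hand, the words $u_0=a$ and $u_j=u_{j-1}^m\#_j$ satisfy $\varphi(u_r)=m^{r-1}$ and $|u_r|\le(m+1)^r$.

In the game, an action is a letter together with a bit, and Defender follows a run of the automaton. With each payment he chooses a bit. If the next action carries the same bit, the play enters a secret sink. It also enters this sink if he finishes a block in the second mode without a selection. Otherwise, it enters a non-secret sink once the letters complete an $r$-block or cease to be a prefix of one.

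Let Intruder play $u_r$ with uniformly random bits. A key survives each payment with conditional probability $1/2$, and it must survive at least $m^{r-1}$ payments. With fewer than $2^{m^{r-1}}$ keys, some choice of bits therefore sends them all to the secret sink. This is the lower bound.

For the upper bound, consider at most $n$ actions. Complete the longest well-formed prefix of their letters to an $r$-block $w$ of length at most $n+r+1$. Follow an optimal run on $w$, and choose each bit opposite to that of the next action. This avoids the secret sink.

Take as default behaviour the first mode, no selection, and bit $0$. Each use of the second mode pays at least $1$, so the run departs from the default in at most $3\varphi(w)$ rounds. The sets of at most $3(n+r+1)^{1-1/r}$ instructions are thus enough as keys. ∎

For Theorem 12 we simulate probabilistic automata. We use automata $\mathcal B$ with a finite state set $P$, an initial state $p_0$, accepting states $F$, and maps $\delta_0,\dots,\delta_{d-1}$ from states and letters to states. At each letter one of these maps is chosen uniformly at random. Let $\mathrm{err}_{\mathcal B}(w)$ be the probability that $w$ is not accepted, and put
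$$e_{\mathcal B}(n)=\min_{|w|\le n}\mathrm{err}_{\mathcal B}(w).$$

**Lemma 13.** *From $\mathcal B$ one can construct a blindfold game $A$ such that, with $1/0=\infty$,*
$$\frac1{e_{\mathcal B}(n)}\ \le\ K_A(n+1)\ \le\ \Bigl\lceil\frac{nd|P|+1}{e_{\mathcal B}(n)}\Bigr\rceil .$$

*Proof.* The positions are $v_0$ and the pairs $(p,i)\in P\times\mathbb Z_d$, and $S=F\times\mathbb Z_d$. The actions are pairs $(a,j)$ of a letter and an element of $\mathbb Z_d$. From $v_0$, Defender moves to some $(p_0,i)$. From $(p,i)$ under $(a,j)$, he moves to $(\delta_{i+j}(p,a),i')$ for an $i'$ of his choice.

After the first round, let Intruder play a word of error $e_{\mathcal B}(n)$ with independent uniform values $j$. For each key, the sums $i+j$ are independent and uniform. So each key ends outside $S$ with probability $e_{\mathcal B}(n)$. With fewer than $1/e_{\mathcal B}(n)$ keys, some choice of the values $j$ puts them all in $S$.

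Conversely, let Defender start with $K$ tokens and split those in each state as evenly as possible among the $d$ values of $i$. Compare the vector of token counts on $P$ with $K$ times the distribution of $\mathcal B$. Their $\ell_1$-distance grows by at most $d|P|$ per letter. So at least $Ke_{\mathcal B}(n)-nd|P|$ tokens lie outside $S$ after any sequence of at most $n$ letters. ∎

We use the following form of the undecidability of emptiness for probabilistic automata.

**Theorem 14 ([10]).** *Given a probabilistic automaton with transition probabilities in $\{0,\frac12,1\}$, it is undecidable whether some word is accepted with probability greater than $1/2$.*

*Proof of Theorem 12.* Let $\mathcal B$ be as in Theorem 14. Call it *positive* if some word has error below $1/2$, and *negative* otherwise.

(a) We iterate a classical amplification (see [5, 10]) and keep track of word lengths. The automaton $\mathcal B^+$ has two fresh letters $\#$ and $\flat$. On a *series* $w_1\#\cdots w_s\#\,\flat$ it runs $\mathcal B$ afresh on each $w_i$. Any letters between the last $\#$ and $\flat$ do not affect the verdict. If $s\ge1$ and all runs accept, it enters an accepting sink. If $s\ge1$ and all runs reject, it enters a rejecting sink. Otherwise it starts a new series. Only the accepting sink is accepting.

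If $\mathcal B$ is negative, each series is at least as likely to reject as to accept, so $\mathcal B^+$ is negative. If $\mathrm{err}_{\mathcal B}(w)\le\varepsilon<1/2$, then
$$\mathrm{err}_{\mathcal B^+}\bigl(((w\#)^s\flat)^m\bigr)\le\Bigl(\frac{\varepsilon}{1-\varepsilon}\Bigr)^s+\exp\bigl(-m(1-\varepsilon)^s\bigr).\tag{4}$$
The first term bounds the probability of the rejecting sink, and the second the probability that no series gives a verdict.

Let $A$ be the game of Lemma 13 for $\mathcal B^{+++}$. If $\mathcal B$ is negative, then $K_A(n)=O(n)$. Suppose that $\mathcal B$ is positive. Fix $\varepsilon\in(0,1/5]$, let $M$ be a large integer, and apply (4) three times.

- Taking $s$ and then $m$ large gives a fixed word of error at most $\varepsilon$ in $\mathcal B^+$.
- Taking $s=\lceil\log_2M\rceil$ and $m=\lceil M^{3\varepsilon}\rceil$ gives a word of length $O(M^{4\varepsilon})$ whose error in $\mathcal B^{++}$ is at most $M^{-2}+\exp(-M^\varepsilon/2)\le1/M$.
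- Taking $s=M$ and $m=4M$ gives a word of length $O(M^{2+4\varepsilon})$ whose error in $\mathcal B^{+++}$ is at most $(M-1)^{-M}+e^{-M}\le2^{-M}$.

By Lemma 13, $\kappa_A(n)=\Omega(n^{1/(2+4\varepsilon)})$, and $\varepsilon$ can be arbitrarily small.

(b) Let $\mathcal B^\circ$ run $\mathcal B$ with two changes, using $d=4$. At each letter of $\mathcal B$ it tosses an additional coin, and on heads it enters an accepting sink. At a fresh letter $\#$ it enters that sink if the run of $\mathcal B$ is accepting, and it restarts $\mathcal B$ otherwise. Only the sink is accepting. Then
$$\mathrm{err}_{\mathcal B^\circ}(w_1\#\cdots w_m\#w')=2^{-|w'|}\prod_i2^{-|w_i|}\,\mathrm{err}_{\mathcal B}(w_i).$$

Let $A$ be the game of Lemma 13 for $\mathcal B^\circ$. If $\mathcal B$ is negative, then $e_{\mathcal B^\circ}(n)=2^{-n}$, so $\kappa_A(n)=n+O(\log n)$. If $\mathrm{err}_{\mathcal B}(w)<1/2$, then the words $(w\#)^m$ give $\limsup_n\kappa_A(n)/n>1$.

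In both reductions, a negative $\mathcal B$ yields a game in the stated case of Theorem 2. By Theorem 3 we can recognize games outside that case, and these reveal that $\mathcal B$ is positive. So both problems remain undecidable within the stated case. ∎

## 5 Related work

Observers who know the strategies in use appear in knowledge-based synthesis [15], under what Maubert and Murano call the informed semantics [12]. They also appear in supervisory control for opacity [9]; see [6] for a recent discussion of what the intruder may know. Xie, Yin and Li [20] enforce opacity with nondeterministic supervisors. We know of no result in this literature on the amount of secret choice that opacity requires.

For blindfold games, the token game is the population game of [2]. A closely related game defines explorable automata [11]. In [2], $m$ agents run copies of a complete nondeterministic automaton. A controller chooses letters, an opponent moves the agents, and the controller wants all agents in a target state at the same time. Let $T(m)$ be the least number of steps within which she can force this, or $\infty$. Deciding whether $T(m)$ is finite for all $m$ is EXPTIME-complete, and in that case $T$ is polynomially bounded [2].

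**Corollary 15.** *For every population game, either $T(m)=O(\log m)$ or $T(m)=\Omega((\log m)^{1+\eta})$ for some $\eta>0$, and the case is decidable in exponential time. It is undecidable whether $T(m)$ is bounded by a polynomial in $\log m$.*

*Proof.* Take the target as the only secret. By Lemma 1, $T(m)>n$ if and only if $K_A(n)\le m$. Cases 1 and 2 of Theorem 2 give $T(m)=O(\log m)$, and case 3 gives the lower bound.

In the games of Theorem 12(a), the secrets are the copies of the accepting sink, and they can be merged into one target. A negative $\mathcal B$ then gives $T(m)=\Omega(m)$, and a positive one gives $T(m)=O(\log^3m)$. ∎

Register games are a two-player version of max-plus automata. For one player, Colcombet, Daviaud and Zuleger determine the exact exponent of growth [3]. The theory of regular cost functions handles games, but it identifies functions that are bounded on the same sets [4], so it does not separate linear from sublinear growth.

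Mean-payoff games with imperfect information are undecidable [8]. Even for a single blind player with nonnegative costs, it is undecidable whether the optimal cost per step is at least $1$ [7]. Corollary 10 shows that the threshold $0$ is different. Give each transition of an arena as in Section 2 a cost in $\mathbb N$. Let $\mathrm{cost}(n)$ be the least worst-case total cost of $n$ rounds that the player who chooses actions can guarantee with a deterministic observation-based strategy.

**Corollary 16.** *For nonnegative costs, either $\mathrm{cost}(n)=\Theta(n)$ or $\mathrm{cost}(n)=O(n^{1-\eta})$ for some $\eta>0$, and the case is decidable in exponential time.*

*Proof.* Replacing positive costs by $1$ changes $\mathrm{cost}(n)$ by at most a constant factor. Build a register game on the usual information sets. From $I$, Min picks an action $a$. Max picks a nonempty set $I'=\Delta(I,a)\cap\gamma$ and, for each $w\in I'$, a predecessor in $I$. The register of $w$ becomes that of its predecessor plus the cost of the transition.

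Each register holds the cost of a prefix compatible with the observations. So if Max forces linear growth, every observation-based strategy has linear cost. Otherwise Min follows his strategy and imagines that Max always picks the most expensive predecessors. This is an observation-based strategy, and the registers bound the cost of every compatible prefix. ∎

Two of our constructions adapt familiar ideas. Keys that list a few departures from a default, as in Proposition 4(a), resemble the experts of Ben-David, Pál and Shalev-Shwartz [1]. The laminar families of Corollary 10 are compressed run trees, as used in the determinization of automata on infinite words [16].

## 6 Discussion on complexity

Our algorithm runs in time $|\Sigma|^{O(N)}2^{O(N^3)}$. The short-key problem thus has the same complexity as the opacity-guarantee problem, although it concerns unboundedly many keys. The hardness does not come from deciding whether opacity is achievable at all. In Section 3.4 the key length is always finite, and it is either bounded or $n-O(1)$.

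Definition 2 lets the keyed strategy depend on the horizon, but in case 3 this is unnecessary. Corollary 10 gives a single strategy of the switch game with $d_t(v)\le Ct^{1-\eta}$ at all times. Let a key be an infinite sequence of lists, where list $j$ holds at most $C2^{j(1-\eta)}$ instructions for the rounds in $(2^{j-1},2^j]$. By the proof of Proposition 4(a), this keyed strategy is $n$-opaque for every $n$. It reads $O(n^{1-\eta}\log n)$ bits of its key in the first $n$ rounds.

The exponent $\eta$ produced by our proof can be extremely small. Theorem 11 shows that it must depend on the game, but we do not know its best value as a function of $N$.

## 7 Conclusion and perspectives

We have measured how much secrecy a public strategy needs in a game with opacity condition. Whenever opacity is achievable, either a key of linear length is necessary or a polynomially shorter key suffices, and deciding which is EXPTIME-complete. For blindfold games, both ends of the scale are now decidable: bounded keys by [2] (for one secret position) and linear keys by Theorem 3. Logarithmic keys, which lie between them, are undecidable.

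Several questions remain. Theorem 12 shows that $\kappa_A(n)=O(n^\alpha)$ is undecidable for each fixed $\alpha\in(0,1/2)$, and we leave open the range $1/2\le\alpha<1$. For register games, we do not know whether the growth always has a computable rational exponent, as it does for one player. Finally, the exact complexity of the short-key problem for blindfold games is open.
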